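# One Revisit Bit Makes Temporal Revision Maximally Expressive

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor aggregation on temporal graphs is bounded by the Temporal-1WL test. The heterogeneous revision of Chen et al. passes this bound by adding one bit to each message, which says whether the neighbor already lies on the recursion path. The bit does not say *which* earlier node has been met. We prove that it nevertheless suffices for maximal expressiveness. When events are represented as vertices, the unchanged recursion identifies every connected $n$-node temporal graph with $8n$ layers, even with Boolean messages and max aggregation. It remains complete in distribution when each call samples only two neighbors, whereas keeping the $d$ most recent neighbors is incomplete for every $d\ge2$ and every depth. With injective aggregation, $O(k^3)$ layers recover everything that $k$ rounds with explicit node identities can see, whatever the size of the graph.

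## 1 Introduction

A temporal graph network can predict only what its embeddings can distinguish. Standard message passing cannot tell whether two branches of its computation have reached the same node, and it is bounded by the temporal Weisfeiler–Leman test, Temporal-1WL [2].

The recurrent temporal revision graph network (RTRGN) of Chen et al. [1] makes a small change. Its recursion carries the set of nodes visited so far, and each message reports whether its sender belongs to this set. Chen et al. show that this is strictly stronger than Temporal-1WL. To obtain a most expressive model they turn to relational pooling [3], which sums over all orderings of the nodes.

The distance between these two models looks large. Relational pooling gives every node a name. The revisit bit gives all visited nodes the same mark, and a mark can be neither declined nor erased. Practical networks also inspect only a few neighbors per call, and the resulting loss of information is the problem that motivates [1].

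We show that neither names nor full neighborhoods are needed. The only change is to the input, where each event becomes a vertex adjacent to its two endpoints. This encoding has linear size and adds no power to ordinary message passing.

Our contributions are the following:

- We prove that heterogeneous revision on this encoding is complete at linear depth, which is the optimal order. The aggregator need not be injective or even able to count.
- We prove that two random neighbors per call preserve completeness in distribution, and that truncation to the most recent neighbors destroys it despite the recurrent states.
- We prove that the bit replaces node identities at every depth, with polynomial overhead.

## 2 Preliminaries

### 2.1 Temporal Graph Modeling

A temporal graph $G=(V,E)$ has finitely many nodes and events. Each event joins two distinct nodes, and each node takes part in some event. The label $c(v)$ of a node holds its attributes, and the label $c(e)$ of an event holds its timestamp and features. Labels come from finite alphabets.

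Any number of events may be simultaneous, so static graphs are a special case. Exact repetitions of an event are merged, with the multiplicity stored in the label. Events with the same endpoints therefore have different labels.

Isomorphisms preserve endpoints and labels. We write $(G,u)\cong(H,u')$ if some isomorphism from the component of $u$ to the component of $u'$ sends $u$ to $u'$.

### 2.2 Heterogeneous Revision

We evaluate all models at a time later than the last event. The recursion in [1, Eq. (6)] is $\mathbf r^0=\mathbf 0$ and

$$
\mathbf r_x^{k}(\mathcal S)=\mathsf{TR}^k\Big(\big\{\!\!\big\{\big(\mathbf r_y^{k-1}(\mathcal S\cup\{x\}),\ \Delta\mathbf h_y^{k-1},\ \mathbf h_y^{k-1},\ \Phi(xy),\ \mathbb 1[y\in\mathcal S]\big): y\sim x\big\}\!\!\big\}\Big). \tag{1}
$$

Here $\mathbf h_y$ is a recurrent state concatenated with the label $c(y)$, $\Delta\mathbf h_y$ is its latest change, and $\Phi$ encodes the edge. The embedding of $x$ is updated from $\mathbf r_x^k(\varnothing)$. Our positive results use only $c(y)$, the recursive value and the bit. We assume that the other inputs are local and independent of node names, so that $(G,u)\cong(H,u')$ implies equal embeddings.

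Since (1) depends on $\mathcal S$ only through $S=\mathcal S\cup\{x\}$, we describe a call by its *state* $(x,S)$. The elements of $S$ are *marked*. A *step* to a neighbor $y$ leads to the state $(y,S\cup\{y\})$. The step is *old* if $y\in S$ and *fresh* otherwise, and its *type* consists of this bit and $c(y)$. Define

$$
\mathrm{view}_0(x,S)=c(x),\qquad
\mathrm{view}_{k+1}(x,S)=\Big(c(x),\big\{\!\!\big\{\big(\mathbb 1[y\in S],\mathrm{view}_k(y,S\cup\{y\})\big):y\sim x\big\}\!\!\big\}\Big).
$$

If the learnable functions are injective, as in the analysis of [1], then the $k$-layer embedding of $u$ determines $\mathrm{view}_k(u,\{u\})$. Deeper views determine shallower ones.

### 2.3 Expressiveness of Temporal Graph Models

**Definition 1** (Completeness). A model is *complete* on a class of temporal graphs if equal embeddings of nodes $u\in G$ and $u'\in H$ imply $(G,u)\cong(H,u')$.

A complete model is maximal for both measures of [1]. For the isomorphism test, the multiset of its node embeddings gives the number of components of each isomorphism type. For link prediction from node embeddings, two nodes of one graph with equal embeddings are related by an automorphism, so no equivariant model separates them.

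To compare models at bounded depth, we use the information available to a recursion that knows exactly which earlier node it has met.

**Definition 2** (Identity types). For a tuple $\bar x=(x_1,\dots,x_s)$ of distinct nodes, $\tau_0(\bar x)$ lists the label of each $x_i$ and the labels of the events between each pair $x_i,x_j$. Further,

$$
\tau_{r+1}(\bar x)=\big(\tau_0(\bar x),\ \{\!\!\{\tau_r(\bar x y): y\notin\bar x,\ y\text{ shares an event with some }x_i\}\!\!\}\big).
$$

For example, replace the bit by the position at which the neighbor first occurred on the recursion path. By induction on the remaining depth, $\tau_k(u)$ determines the resulting view of depth $k$ on $G$.

## 3 The Proposed Method

### 3.1 Revision on the Incidence Graph

The *incidence graph* $\widehat G$ has vertex set $V\cup E$ and joins each event to its two endpoints. Vertices keep their labels, and node labels are kept distinct from event labels. Both edges at an event receive its timestamp. We run (1) on $\widehat G$ and read the embeddings of the original nodes.

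Without the bit, two rounds on $\widehat G$ are determined by one round of Temporal-1WL on $G$. With max aggregation and no bit, all nodes of all unlabelled graphs look alike.

With the bit, the recursion can mark a tree while leaving the other events between its nodes unmarked. It can also enter an event and turn back without marking the far endpoint. Such a *dangling* event can be recognized later, although it carries the same mark as everything else. This observation drives our first two results.

### 3.2 Model Expressiveness

Table 1 summarizes the results. The proofs are in Appendix B.

*Table 1: Heterogeneous revision on the incidence graph.*

| Neighbors per call | Aggregation | Layers | Result |
|---|---|---|---|
| all | max, mean, sum or attention | $8n$ | complete (Prop. 1) |
| two, at random | injective | finitely many | complete in distribution (Prop. 2) |
| all | injective | $O(k^3)$ | determines $\tau_k$ (Prop. 3) |
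| $d$ most recent | any | any number | incomplete (Prop. 4) |

**Proposition 1.** *Let $G$ be a connected temporal graph with $n$ nodes, and let $u$ be one of them. There is an $8n$-layer heterogeneous revision with Boolean messages and max aggregation such that, for every temporal graph $H$ of any size and every node $u'$ of $H$, its output at $u'$ in $\widehat H$ is $1$ if and only if $(G,u)\cong(H,u')$.*

*In particular, an injective $8n$-layer RTRGN on incidence graphs is complete on temporal graphs with at most $n$ nodes.*

The recursion leaves one event dangling and replays a depth-first search of $G$ from there. Every event outside the search tree joins a node to one of its ancestors. An ancestor is identified by its distance from the dangling event, so it needs no name.

The number of layers does not depend on the number of events. Linear depth is necessary: for even $n\ge6$, an $n$-cycle and two $n/2$-cycles have the same views at all depths below $n$, because no shorter walk goes around a cycle of either incidence graph. By comparison, no fixed level of the Weisfeiler–Leman hierarchy is complete at any depth [22].

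We next allow subsampling. For each vertex $x$, fix a distribution $\pi_x$ that is positive on all its neighbors and is uniform when $x$ is an event. At a node it may, for instance, favor recent events. Each call at $x$ draws two neighbors independently from $\pi_x$ and recurses independently on them. The *sampled view* is the resulting unordered binary tree of step types. An injective model determines this tree.

**Proposition 2.** *If $(G,u)\not\cong(H,u')$, then for all sufficiently large $k$ the sampled views of depth $k$ at $u$ in $\widehat G$ and at $u'$ in $\widehat H$ have different distributions.*

Two samples give unbiased estimates only for products of two neighborhood averages. The dangling event makes the walk operator on the marked nodes invertible, and this lets us form products of any length.

At bounded depth, a depth-first search is inadequate, since a small neighborhood of $u$ may contain very long paths. The bit still matches identities.

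**Proposition 3.** *For $k\ge1$, let $D=2(k+2)(k^2+k+1)$. For every temporal graph $G$, $\mathrm{view}_D(u,\{u\})$ in $\widehat G$ determines $\tau_k(u)$.*

Here the marked tree is grown so that its shape names its nodes. If $u$ is a virtual node joined to all others, then $\tau_k(u)$ determines which sentences of counting logic of quantifier depth $k$ are true, by induction on formulas. Every $n$-node planar graph is defined by such a sentence of depth $O(\log n)$ [18]. With a virtual node, $O(\log^3 n)$ layers therefore identify it.

Finally, randomness in Proposition 2 cannot be replaced by the usual recency rule.

**Proposition 4.** *For every $d\ge2$ there are two non-isomorphic temporal graphs that no RTRGN restricted to the $d$ most recent neighbors distinguishes at any time. This holds at every depth, both on the graphs and on their incidence graphs.*

## 4 Related Works

The closest work is [1], which builds on the root marking of ID-GNN [4]. Path networks [11] also use the history of a walk to pass 1-WL.

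The published complete architectures that we know of mostly supply identities. They use orderings [3], random features [5], separate labels for successively individualized nodes [6], or indices of first visits [7, 8, 9]. Another approach applies pair refinement to iterated line graphs [10]. Proposition 1 is deterministic and uses one common mark, one fixed linear-size encoding and no counting. Proposition 3 simulates local individualization in the style of [6] with that single mark.

The tests in Appendix A belong to the memory logics of Areces et al. [12], and their translation into network layers follows [13]. The ancestor property of depth-first search is classical [14]. It has been used for logical definability [15] and, with identities, for graph networks [9]. Lemma 5 adapts the homomorphism-counting arguments of [16, 17]. Lemma 3 uses Taussky's diagonal dominance argument [20], and Proposition 4 uses coverings as in [19].

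## 5 Conclusion

On incidence graphs, the revisit bit of RTRGN gives maximal expressiveness. It does so with max aggregation, and in distribution with two sampled neighbors.

These are results about expressiveness, not efficiency or learnability. Evaluating the recursion can take time exponential in the depth, and Proposition 2 gives no useful bound on the depth or on the number of samples.

We have not settled whether the bit is complete without the incidence encoding. Appendix B.5 shows that a counterexample among unlabelled graphs with a virtual node would refute the Kelly–Ulam reconstruction conjecture. The case of one sampled neighbor also remains open.

## A Appendix: Model Details

A *test* is built from $\top$ by negation, conjunction and operators $\langle\alpha\rangle$, where $\alpha$ is a set of step types. The test $\langle\alpha\rangle\psi$ holds at a state if some step with type in $\alpha$ leads to a state where $\psi$ holds. The *depth* of a test is the nesting depth of these operators.

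We write $\langle\mathsf o\rangle$ and $\langle\mathsf f\rangle$ for arbitrary old and fresh steps. The operator $\langle\mathsf f,a\rangle$ also requires the label $a$, and $\langle\mathsf f,\notin B\rangle$ requires a label outside $B$. The same notation applies to old steps.

**Lemma 1.** *A test of depth at most $k$ is determined by $\mathrm{view}_k$. It is computed by a $k$-layer revision with Boolean messages and max aggregation.*

*Proof.* Let $\mathbf r^i$ list the truth values of the subtests of depth between $1$ and $i$. Those of depth $0$ are constants. Each listed subtest is a Boolean combination of tests $\langle\alpha\rangle\psi$ with $\psi$ of depth below $i$. For each such $\langle\alpha\rangle\psi$, a neighbor sends $1$ if the step has type in $\alpha$ and $\psi$ holds after it. The maximum of these messages is the required truth value. The computation uses only the view. $\square$

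A sum, mean or softmax-weighted mean of Boolean messages is positive exactly when their maximum is $1$. These aggregators, followed by a threshold, can therefore replace max.

## B Appendix: Theoretical Results on Expressiveness

### B.1 Proof of Proposition 1

All recursions start at a node, so the marked set $S$ is connected in $\widehat H$ and contains a node. A marked event is *dangling* if one of its endpoints is unmarked. A marked node has *level* $j$ if its distance in $\widehat H[S]$ to the nearest dangling event is $2j-1$. Its level is $\infty$ if no event dangles. For $j\ge1$, put

$$
N_0=\neg\top,\qquad N_j=\langle\mathsf o\rangle^{2j-1}\langle\mathsf f\rangle\top,\qquad E_j=N_j\wedge\neg N_{j-1}.
$$

A walk can be lengthened by crossing an edge back and forth. Hence, at a node, $N_j$ says that the level is at most $j$, and $E_j$ says that it is exactly $j$. At events we use

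$$
L_0=\langle\mathsf f\rangle\top,\qquad L_i=\langle\mathsf o\rangle E_i\wedge\langle\mathsf o\rangle E_{i+1}\quad(i\ge1).
$$

An *anchored tree* is a subtree $T'$ of $H$ whose root $w'$ has exactly one child. Let $S(T')$ consist of all nodes and events of $T'$ except $w'$. The tree event at $w'$ is then the only dangling event, and the level of each marked node is its depth in $T'$.

**Lemma 2.** *Consider a state $(x,S(T'))$, where $x$ has depth $j\ge1$. Let $e$ be an unmarked event joining $x$ to $y$.*

1. *If $y\notin T'$, the steps to $e$ and $y$ produce the marked set $S(T'+e)$, and $y$ has level $j+1$. If $y=w'$, these steps give $y$ level $\infty$.*
2. *For $1\le i<j$, the test $L_i$ holds after the step to $e$ if and only if $y$ is a node of $T'$ of depth $i$.*

*Proof.* In the first case of (1), $T'+e$ is an anchored tree. In the second, no event dangles any more.

For (2), if $y$ is unmarked then $e$ has only one marked neighbor, so $L_i$ fails. Otherwise let $y$ have depth $h\ge1$. After $e$ is marked, the levels of its endpoints are both $j$ if $h=j$. If $h\ne j$, they are $\min(j,h)$ and $\min(j,h)+1$. Since $i<j$, they equal $i$ and $i+1$ exactly when $h=i$. $\square$

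**The search.** Choose a node $w\ne u$ such that $G-w$ is connected, for instance a suitable leaf of a spanning tree. Choose a path $w=v_0,v_1,\dots,v_p=u$, with events $e_1,\dots,e_p$. Run a depth-first search from $w$ that begins along this path, and let $T$ be its tree. Since $G-w$ is connected, $v_1$ is the only child of $w$.

Every event outside $T$ joins a node to a proper ancestor. For a node $v$ of depth $j\ge1$ and for $0\le i<j$, let $B_i(v)$ be the set of labels of the non-tree events between $v$ and its ancestor of depth $i$. Define

$$
\mathrm{Fin}_v=N_j\wedge\neg\langle\mathsf f\rangle\langle\mathsf f\rangle N_{j+1}\wedge\bigwedge_{i=0}^{j-1}\Big(\neg\langle\mathsf f,\notin B_i(v)\rangle L_i\ \wedge\bigwedge_{a\in B_i(v)}\langle\mathsf f,a\rangle L_i\Big).
$$

**The test.** We build $\varphi_{G,u}$ from a sequence of instructions. In each instruction, $\psi$ stands for the test built from the rest of the sequence. The first instruction is

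$$
\langle\mathsf f,c(e_p)\rangle\langle\mathsf f,c(v_{p-1})\rangle\cdots\langle\mathsf f,c(v_1)\rangle\langle\mathsf f,c(e_1)\rangle\ \langle\mathsf o\rangle^{2p-2}\langle\mathsf o,c(u)\rangle\,(E_p\wedge\psi),
$$

where for $p=1$ the only fresh step is the one for $e_1$. We then follow the search from its first arrival at $u$ until it finishes $v_1$:

- A move down along $e$ to a new node $v$ of depth $j$ contributes $\langle\mathsf f,c(e)\rangle\langle\mathsf f,c(v)\rangle(N_j\wedge\psi)$.
- Finishing $v$ contributes $\mathrm{Fin}_v\wedge\psi$.
- A move up to a parent of depth $j\ge1$ contributes $\langle\mathsf o\rangle\langle\mathsf o\rangle(N_j\wedge\psi)$.

The sequence ends with

$$
\mathrm{End}=N_1\wedge\langle\mathsf o\rangle\langle\mathsf f,c(w)\rangle\top\wedge\neg\langle\mathsf o\rangle\langle\mathsf f\rangle\langle\mathsf f\rangle\langle\mathsf f\rangle\top .
$$

The moves take $2(2p-1)+2(n-1-p)+2(n-2)\le6n-10$ steps in total. Each side condition, including End, has depth at most $2n+2$. So $\varphi_{G,u}$ has depth less than $8n$.

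By Lemma 2, the actual search witnesses $\varphi_{G,u}$ at $(u,\{u\})$ in $\widehat G$. Indeed, when a node finishes, all its neighbors have been discovered, and those of smaller depth are its ancestors.

**The converse.** Suppose that $\varphi_{G,u}$ holds at $(u',\{u'\})$ in $\widehat H$, and fix steps that witness its moves.

The initial fresh steps trace a path in $\widehat H$ that ends at an event. Only this last event can dangle, and it must do so because $E_p$ holds afterwards. Call its unmarked endpoint $w'$. The path is then an anchored tree, and its only node of level $p$ is $u'$.

By induction, after every instruction there is an isomorphism $v\mapsto v'$ from the discovered part of $T$ to an anchored tree $T'$ of $H$. The state is $(v',S(T'))$, where $v$ is the current node of the search. A move down preserves this by Lemma 2(1). In a move up, two old steps reach the current node, a child or the parent, and $N_j$ selects the parent. The moves check all labels of the tree except that of $w'$, which End checks.

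When $v$ finishes, the condition $\neg\langle\mathsf f\rangle\langle\mathsf f\rangle N_{j+1}$ and Lemma 2(1) give:

$$
\text{every neighbor of }v'\text{ in }H\text{ belongs to the current tree }T'. \tag{2}
$$

In End, an old step followed by a fresh step must lead to $w'$. So End says that $w'$ has no neighbor outside the final tree. This tree therefore spans the component of $u'$.

Consider a non-tree event between nodes $v',z'\ne w'$, where $v$ finishes before $z$. By (2), $z$ has been discovered when $v$ finishes. It is not yet finished, so it is an ancestor of $v$. Since $w'$ is an ancestor of every other node, each non-tree event of the component joins a node to an ancestor.

Now consider the unmarked events at $v'$ when $v$ finishes, and let $j$ be the depth of $v$. By (2), those satisfying $L_0$ are the ones that lead to $w'$. For $1\le i<j$, Lemma 2(2) and the preceding paragraph show that those satisfying $L_i$ are the ones that lead to the ancestor of depth $i$. By $\mathrm{Fin}_v$, their label set is exactly $B_i(v)$ in each case. Parallel events have distinct labels, so $v\mapsto v'$ extends to an isomorphism that sends $u$ to $u'$.

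Both assertions of Proposition 1 now follow from Lemma 1. $\square$

### B.2 Proof of Proposition 2

We may assume that $G$ is connected. Let $\Omega$ be the finite set of states reachable from nodes of $\widehat G$ or $\widehat H$. A function $f:\Omega\to\mathbb R$ is *estimable* if some real function of the sampled view of some finite depth has expectation $f(\omega)$ at every $\omega\in\Omega$. Estimable functions form a vector space containing the constants. Put

$$
(P_\alpha f)(x,S)=\sum_{y:\ \text{the step to }y\text{ has type in }\alpha}\pi_x(y)\,f(y,S\cup\{y\}).
$$

If $f$ and $g$ are estimable, then

$$
(P_\alpha f)(P_\beta g)\ \text{ is estimable.} \tag{3}
$$

To see this, estimate one factor from each of the two independent samples, multiply, and average over the two ways of assigning the samples. Taking $g=1$ and letting $\beta$ contain all types shows that $P_\alpha f$ is estimable.

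Call a state $(x,S)$ *anchored* if $x$ is a node and $S$ contains a dangling event.

**Lemma 3.** *For every estimable $f$ there is an estimable $f'$ such that $P_{\mathsf o}f'=f$ on all anchored states. Consequently, the restrictions of estimable functions to anchored states are closed under products.*

*Proof.* Fix a marked set $S$ with a dangling event. On functions of the nodes in $S$, the operator $P_{\mathsf o}^2$ acts by the matrix

$$
M_{xx}=\tfrac12\sum_{e\in S,\ e\text{ at }x}\pi_x(e),\qquad M_{xy}=\tfrac12\sum_{e\in S\text{ joining }x,y}\pi_x(e)\quad(y\neq x).
$$

Thus $M_{xx}\ge\sum_{y\ne x}M_{xy}$, with strict inequality if an event dangles at $x$. Suppose that $Mz=0$ with $z\ne0$, and let $|z_x|$ be maximal. Then

$$
M_{xx}|z_x|\le\sum_{y\ne x}M_{xy}|z_y|\le M_{xx}|z_x|.
$$

So no event dangles at $x$, and $|z_y|$ is maximal for every $y$ joined to $x$ by a marked event. Since $S$ is connected, no event dangles at all, which is a contradiction.

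Hence $P_{\mathsf o}^2$ is invertible on the finite set of anchored states. By the Cayley–Hamilton theorem, its inverse there is $q(P_{\mathsf o}^2)$ for some polynomial $q$. Take $f'=P_{\mathsf o}\,q(P_{\mathsf o}^2)f$. The last assertion follows from (3). $\square$

Each occurrence of a subtest in $\varphi_{G,u}$ is evaluated either only at nodes or only at events. A *detector* for it is an estimable function that, on states of the relevant kind, is positive where the test holds and zero elsewhere. The constant $1$ detects $\top$, and three rules produce further detectors.

1. If $f$ detects $\psi$, then $P_\alpha f$ detects $\langle\alpha\rangle\psi$.
2. If $g$ also detects $\chi$, then $(P_\alpha f)(P_\beta g)$ detects $\langle\alpha\rangle\psi\wedge\langle\beta\rangle\chi$.
3. If $\theta$ is a Boolean combination of node tests that have detectors, then $N_j\wedge\theta$ has a detector for every $j\ge1$.

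The first two rules are immediate. For the third, a detector takes finitely many values, so some polynomial in it is the indicator of its test. The indicator of $\theta$ is therefore a polynomial in estimable functions. By Lemma 3, it agrees on anchored states with $P_{\mathsf o}g$ for some estimable $g$. The function $P_{\mathsf o}^{2j-1}P_{\mathsf f}1$ detects $N_j$ and vanishes at all node states that are not anchored. Its product with $P_{\mathsf o}g$ is estimable by (3), and it detects $N_j\wedge\theta$.

These rules generate $\varphi_{G,u}$. The only conjunctions at events are the tests $L_i$, and every maximal Boolean combination at a node has a conjunct $N_j$ with $j\ge1$. By B.1, a detector for $\varphi_{G,u}$ is positive at $(u,\{u\})$ and zero at $(u',\{u'\})$. The two sampled views thus have different distributions at some depth, and hence at every greater depth. $\square$

### B.3 Proof of Proposition 3

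We express $\tau_k$ through pattern counts and then compute these counts from the view.

**Patterns.** An *$s$-pattern* $F$ is a finite edge-labelled multigraph with distinct *pins* $1,\dots,s$. Its other nodes are *free*, and any node may carry label requirements. For a tuple $\bar x$ of $s$ distinct nodes of $G$, let $\mathrm{ext}(F,\bar x)$ count the maps from the nodes of $F$ to those of $G$ that

- send pin $i$ to $x_i$ and every free node outside $\bar x$,
- meet the label requirements, and
- send the ends of each edge labelled $a$ to the ends of an event labelled $a$.

Loops or conflicting requirements make the count zero. A *piece* of $F$ is the subpattern induced by the pins and one connected component of the free nodes. The count for $F$ is the product of the counts for its pieces and a factor in $\{0,1\}$ determined by $\tau_0(\bar x)$.

A pattern has *rank* $0$ if it has no free nodes. It has rank at most $r+1$ if every piece has a *witness*: a free node, adjacent to a pin, whose promotion to a pin leaves that piece with rank at most $r$. Rank depends only on the graph of free nodes and on which of them are adjacent to pins.

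**Lemma 4.** *Merging pins, or promoting any set $Z$ of free nodes to pins, does not increase the rank.*

*Proof.* The claim about merging is immediate. For promotion, use induction on the rank $r$. Let $F'$ be a piece after the promotion. Its free nodes lie in an original piece $F_0$, with witness $z$. By induction, promoting both $z$ and $Z$ in $F_0$ gives a pattern of rank at most $r-1$. If $z$ is a free node of $F'$, it is therefore a witness for $F'$. Otherwise $F'$ is a piece of that pattern, apart from pins not adjacent to its free nodes. $\square$

**Lemma 5.** *If $u\in G$ and $u'\in H$ have equal counts for all $1$-patterns of rank at most $k$, then $\tau_k(u)=\tau_k(u')$.*

*Proof.* Consider the finite set of $s$-tuples of distinct nodes of $G$ or of $H$. Let $\mathcal A_{r,s}$ be the span of the functions $\mathrm{ext}(F,\cdot)$ on this set, for $F$ of rank at most $r$. It contains $1$. It is closed under products, because patterns can be glued along their pins.

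We show by induction on $r$ that $\mathcal A_{r,s}$ contains every function of $\tau_r$. By interpolation, it suffices to show that it contains numerical coordinates that determine $\tau_r$. For $\tau_0$, take the indicators of node labels and of labelled events between pins.

The additional coordinates of $\tau_{r+1}$ are the multiplicities

$$
\sum_{y\notin\bar x}\mathbb 1[y\text{ shares an event with }\bar x]\cdot\mathbb 1[\tau_r(\bar xy)=t].
$$

Expand the first factor by inclusion–exclusion and the second by induction. The summand becomes a linear combination of terms $\mathrm{ext}(F,\bar xy)$, where $F$ has rank at most $r$ and pin $s+1$ is adjacent to another pin. Inclusion–exclusion over the free nodes that are sent to $y$ gives

$$
\sum_{y\notin\bar x}\mathrm{ext}(F,\bar xy)=\sum_{Z}(-1)^{|Z|}\,\mathrm{ext}(F_Z,\bar x).
$$

Here $Z$ ranges over sets of free nodes, and $F_Z$ merges $Z$ with pin $s+1$ and makes the merged node free. By Lemma 4, this node is a witness for rank at most $r+1$ in its piece, and all other pieces have rank at most $r$. So the sum lies in $\mathcal A_{r+1,s}$. $\square$

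**Naming nodes by shape.** A *configuration* is a subtree $T$ of $G$ with nodes $x_1=u,x_2,\dots,x_s$, in which each node after the first is attached to an earlier one. Its *shape* is the corresponding tree on the indices. Its state is $(x_s,S_T)$, where $S_T$ contains all nodes and events of $T$.

In what follows, automorphisms of trees ignore labels. A configuration is *usable* if only the identity automorphism fixes $x_s$. A tree is *stiff* if no nontrivial automorphism fixes any node.

**Lemma 6.** *For a usable configuration, the shape and $\mathrm{view}_{h+2s}(x_s,S_T)$ determine $\mathrm{view}_h(x_i,S_T)$ for every $i$. If $h\ge2$, then together with $\tau_0(x_1,\dots,x_{s-1})$ they also determine $\tau_0(x_1,\dots,x_s)$.*

*Proof.* The induced graph $\widehat G[S_T]$ is the subdivision of $T$. Root it at $x_s$, so that its height is less than $2s$. The view at a vertex lists the views of its marked neighbors, one level shallower. Removing one copy of the parent's truncated view leaves exactly the views of the children. Working down from the root, we recover the rooted tree with each vertex annotated by its view of depth $h$. By usability, this rooted tree matches the subdivided shape in only one way.

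For each label $a$, $\mathrm{view}_2(x_i,S_T)$ gives the number of events labelled $a$ at $x_i$ that have both endpoints marked. For $i<s$, subtract those recorded in $\tau_0(x_1,\dots,x_{s-1})$. What remains are the events between $x_i$ and $x_s$. The label of $x_s$ is part of its view. $\square$

**Lemma 7.** *Let $T_0$ be a stiff tree with at most $b$ leaves, where a single node counts as one leaf. Obtain $T_\ell$ by attaching a path of $\ell\ge1$ new nodes at a fixed node $x$. Then only the identity automorphism of $T_\ell$ fixes the tip of this path. Moreover, $T_\ell$ is stiff for some $1\le\ell\le b+1$.*

*Proof.* An automorphism that fixes the tip fixes the whole new path and $x$. It restricts to an automorphism of $T_0$ fixing $x$, so it is the identity.

If $T_1$ is a path, then one of $T_1,T_2$ is a path with an even number of nodes, which is stiff. Otherwise, assign to each leaf its distance from the nearest node of degree at least three. For the at most $b$ leaves other than the tip, this distance does not depend on $\ell$. For the tip it increases strictly with $\ell$. So for some $\ell\le b+1$ the tip has a value of its own, and every automorphism fixes it. $\square$

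**Computing the counts.** Let $F$ be a piece, and let a free node $z$ be joined to pin $i$ by an edge labelled $a$. Classify the counted maps by the image $y$ of $z$ and by the set $Z$ of all nodes sent to $y$. This gives

$$
\mathrm{ext}(F,\bar x)=\sum_{y}\ \sum_{Z\ni z}\mathrm{ext}(F/Z,\bar xy). \tag{4}
$$

Here $y\notin\bar x$ ranges over the nodes joined to $x_i$ by an event labelled $a$, and $F/Z$ merges the set $Z$ of free nodes into a new pin $s+1$.

By Lemma 4, passing to $F/Z$ does not increase the rank, and it lowers the rank if $z$ is a witness. Also, every piece of $F/Z$ has a free node adjacent to the new pin, because the free part of $F$ is connected.

Each $y$ in (4) corresponds to exactly one fresh step from $x_i$ to an event labelled $a$, followed by a fresh step to a node. Thus $\mathrm{view}_{h+2}(x_i,S_T)$ lists, with multiplicity, the views of depth $h$ of all the extended configurations in (4).

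Now take a $1$-pattern of rank at most $k$ and start with $T=\{u\}$. Factor the pattern into pieces, apply (4) to each piece, and repeat. We organize each branch of this evaluation into *phases*, each of which starts with a stiff tree.

- The first step of a phase uses a witness $z$. Lemma 6 supplies the view at the node $x_i$ required by (4).
- Every later step uses a free node adjacent to the newest pin, so the tree grows along a path.
- The phase ends as soon as the tree is stiff again.

A branch stops when no free nodes remain. By Lemma 7, every configuration encountered is usable. Lemma 6 therefore supplies $\tau_0(\bar x)$ at every step, and with it the factors in $\{0,1\}$. The whole evaluation uses only the pattern and the initial view.

Each phase lowers the rank, so a branch has at most $k$ phases. Phase $t$ starts with at most $t$ leaves and has at most $t+1$ steps. Hence every tree has at most $\sigma=k^2+k+1$ nodes.

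Reaching $x_i$ consumes depth at most $2\sigma$ per phase. The applications of (4) consume at most $2(\sigma-1)$ in total. A reserve of $2\sigma+2$ suffices to read $\tau_0$ at every step. These amounts sum to $2\sigma(k+2)=D$. So $\mathrm{view}_D(u,\{u\})$ determines all counts of rank at most $k$, and Lemma 5 completes the proof. $\square$

### B.4 Proof of Proposition 4

Let $B$ contain a triangle whose three events occur at different times. After each triangle event, and before the next one, each of the three triangle nodes takes part in $d$ events with new leaves. All timestamps in $B$ are distinct.

Let $H$ consist of two copies of $B$. Obtain $G$ from $H$ by crossing the two copies of one triangle event, which turns the two triangles into a hexagon. Both graphs are label-preserving double covers of $B$, and their incidence graphs are double covers of $\widehat B$. They are not isomorphic, because only $G$ is connected.

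At any time, the recent-neighbor lists of the nodes contain lifts of at most one triangle event. In the incidence graph, a recursion may also start at a lift of an older one. Every recursion therefore avoids the lifts of at least one triangle event. Deleting that event makes $B$ a tree, whose preimage in either cover is two disjoint copies of the tree. So the covering map preserves the entire recursion, including all revisit bits.

The recurrent updates at a vertex use only its own states, its revisions, and the states and features of its current interaction. By induction on time and layer, each vertex of either cover always has the same states as its image in the base graph. Any bijection that respects the two covering maps thus preserves all embeddings at all times. $\square$

### B.5 Revision without the Incidence Encoding

This observation follows the recursive reconstruction idea of [21]. The Kelly–Ulam conjecture asserts that a simple graph with at least three nodes is determined by the multiset of its node-deleted subgraphs. Assume the conjecture. Add a uniquely labelled virtual node $z$ to an unlabelled simple graph $G$, and run the revision directly on the result.

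We claim that if $r$ nodes are unmarked, then $\mathrm{view}_{2r+2}(z,S)$ determines $G-S$ up to isomorphism. The number $r$ is the number of fresh steps from $z$, which settles $r\le1$. For $r=2$, the two nodes are adjacent exactly when two consecutive fresh steps are possible. For $r\ge3$, step to each unmarked node and back to $z$. By induction, this gives all node-deleted subgraphs of $G-S$, and the conjecture determines $G-S$. Taking $S=\{z\}$ determines $G$.
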